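# The Measurement Rate–MSE Tradeoff of Polynomial-Time Compressive Sensing for Signals of Wide Dynamic Range, Under Learning With Errors

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask what mean square error (MSE) a polynomial-time estimator can reach from $m$ noisy i.i.d. Gaussian measurements of a $k$-sparse vector in $\mathbb R^n$. Our lower bounds assume the hardness of Learning With Errors (LWE), which follows from the worst-case quantum hardness of lattice problems. They require $k$ to grow with $n$, and the amplitudes and the noise level to be polynomially bounded above and below.

We first prove a converse for arbitrary amplitudes. We then show that orthogonal matching pursuit (OMP) meets it when the logarithms of the powers follow a smooth profile whose range $\Lambda$ is much larger than $\log k$. Under subexponential LWE, with $k$ at least polylogarithmic and $\Lambda=o((\log n)^{1/4})$, the following holds at almost every normalized measurement rate: either OMP finds the whole support, or its MSE is within a factor $1+o(1)$ of the best possible in polynomial time. We give this MSE in closed form. It does not improve with the signal-to-noise ratio, even when exhaustive search finds the whole support.

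Polynomial hardness of LWE suffices to locate the computational threshold within a factor $1\pm\varepsilon$ for suitable geometrically decaying signals with $k=n^\theta$ and small $\theta$. For arbitrary amplitudes, a factor $O(\log k)$ in the number of measurements separates our bounds.

**Keywords—** Compressive sensing, partial support recovery, MSE, computational threshold, matching pursuit, learning with errors.

## I. INTRODUCTION

In compressive sensing, a $k$-sparse vector $x\in\mathbb R^n$ is estimated from
$$Y=\Phi x+Z,\tag{1}$$
where $\Phi$ has $m\ll n$ rows and $Z$ is noise. For Gaussian $\Phi$, the number of measurements needed to find the support is well understood when computation is free [2], [3]. Blasco-Serrano, Zachariah, Sundman, Thobaben, and Skoglund [1] showed that fewer measurements often suffice if only the strong entries are sought. For fixed $k$, they obtained an achievable tradeoff between the measurement rate $m/\log_2 n$ and the MSE.

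They point out two limitations. First, their decoder searches over subsets of columns, which is infeasible once $k$ grows. Second, their conditions for partial recovery saturate as the signal-to-noise ratio (SNR) increases, because the undetected entries act as noise. With unlimited computation, the saturation can be escaped by decoding more entries jointly.

Greedy methods such as OMP are efficient [4], [5] and benefit from unequal powers [6], [7]. However, they always treat the undetected entries as noise. The geometry of the likelihood [8] and the behavior of low-degree tests [9] suggest that other efficient methods also fall short of exhaustive search. This raises the question of which rate–MSE tradeoff is achievable in polynomial time. We answer it, under LWE, for smooth amplitude profiles of wide dynamic range.

### A. Contributions and Outline

Our lower bounds hold under the LWE assumptions and the growth conditions of Section II-B.

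First, we bound the MSE of every efficient estimator from below in terms of the non-zero entries of $x$ (Section III-A). The bound does not involve the noise level. Then, we give a non-asymptotic upper bound on the MSE of OMP (Section III-B).

Our main result is that the two bounds meet (Section III-C). Let the powers be $e^{-\Lambda a(i/k)}$, where $a$ is smooth and increasing and $\log k\ll\Lambda\ll(\log n)^{1/4}$. Let $m\approx2k\log n/(\rho\Lambda)$, and suppose that $a'$ first falls through the level $\rho$ at $u_*$, with $a''(u_*)<0$. Under subexponential LWE, for noise below the weakest entry, the best MSE of an efficient estimator is
$$(1+o(1))\,\frac{e\,k}{\rho\Lambda}\,e^{-\Lambda a(u_*)},$$
and OMP attains it.

Finally, for arbitrary amplitudes, we show that OMP nearly matches the MSE of every efficient estimator if it is given $O(\log k)$ times as many measurements (Section III-D).

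### B. Relation to Previous Work

The differences in the assumptions are as follows.

- The hardness results in [12], [13] concern specially constructed matrices. Here $\Phi$ is i.i.d. Gaussian.
- The evidence in [8], [9] concerns restricted classes of methods. Our converse covers all polynomial-size circuits, but it is conditional.

The differences in the results are as follows.

- The closest work is that of Gupte, Vafa, and Vaikuntanathan [14]. They derive hardness of sparse regression from lattice problems for ill-conditioned Gaussian designs, and for essentially isotropic designs when the signal is not identifiable. Our bounds apply to isotropic designs with an identifiable support.
- Vafa and Vaikuntanathan [15] obtain nearly tight lattice-based bounds for the symmetric perceptron, which has no planted signal. We know of no earlier work that derives the leading constant of a computational threshold, or of the efficient MSE, in model (1) from a worst-case assumption.

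Several of our tools are borrowed.

- Replacing a random matrix by a pseudorandom one that loses information is a standard cryptographic argument [16], [17]. Turning residues into Gaussians by discrete Gaussian sampling appears in [15], [18]. Our count of competing supports uses the planting argument of [20].
- We combine these with a device from lattice coding for multiple access (cf. [19]). Each group of columns is scaled by the inverse of one amplitude, so that all contributions to $Y$ lie near one lattice. Here the lattice is hidden from the receiver. This is how the proof handles arbitrary real amplitudes.
- Our analysis of OMP starts from the decoupling argument of [4]. The role of exponentially decaying powers in successive decoding is known from [6], [7].

## II. PRELIMINARIES

*Notation:* Logarithms are natural unless a base is shown. We write $[N]=\{1,\dots,N\}$ and $\mathbb T=\mathbb R/\mathbb Z$. The Euclidean norm is $\|\cdot\|$, and $g_v$ is the density of $\mathcal N(0,v)$. Limits are taken as $n\to\infty$.

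We use the following fact [22]. For $j\le m$, the singular values of an $m\times j$ standard Gaussian matrix all lie within $\sqrt j+z$ of $\sqrt m$, except with probability at most $2e^{-z^2/2}$.

### A. System Model and Motivation

Let $w\in\mathbb R^k$ satisfy $|w_1|\ge\dots\ge|w_k|>0$, and put $w_{k+1}=0$. Let $S=(S_1,\dots,S_k)$ be a uniformly random tuple of distinct indices in $[n]$. The vector $x$ has $x_{S_i}=w_i$ and is zero elsewhere. In (1), the entries of $\Phi$ are i.i.d. $\mathcal N(0,1)$ and those of $Z$ are i.i.d. $\mathcal N(0,\sigma^2)$. The variables $S,\Phi,Z$ are independent.

The power left after removing the $i$ strongest entries is
$$\xi_i=\sigma^2+\sum_{l>i}w_l^2,\qquad 0\le i\le k.$$
In this notation, the sufficient condition of [1] for recovering the $\lambda$ strongest entries says that the function
$$i\mapsto \frac{2\log n}{m}\,i+\log\xi_i\tag{2}$$
is smaller at $\lambda$ than at every $i<\lambda$. Exhaustive search can therefore reach the global minimum of (2). A greedy method, roughly speaking, stops at the first local minimum. We will show that no efficient estimator passes a local minimum that is followed by a sufficiently high barrier.

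### B. Problem Formulation

*1) Efficient Estimators:* An estimator $\hat X$ is *efficient* if it is computed by randomized circuits of size $n^{O(1)}$ that read $(\Phi,Y)$ to polynomially many bits. The circuits may depend on $w$ and $\sigma$, and their output need not be sparse. We write $\mathrm{mse}(\hat X)=\mathbb E\|x-\hat X\|^2$.

*2) Hardness Assumptions:* Given a dimension $\ell$ and $\alpha\in(0,1)$, let $q=\lceil\ell/\alpha\rceil$. An LWE sample is
$$\big(c,\ \langle c,b\rangle/q+e \bmod 1\big),$$
where $c$ is uniform in $\mathbb Z_q^\ell$ and $e\sim\mathcal N(0,\alpha^2)$. The secret $b\in\mathbb Z_q^\ell$ is uniform and common to all samples. The problem is to distinguish such samples from uniform samples in $\mathbb Z_q^\ell\times\mathbb T$.

**Assumption 1 (Polynomial LWE).** For every constant $c\ge1$ and $\alpha=\ell^{-c}$, circuits of size $\ell^{O(1)}$ have advantage $\ell^{-\omega(1)}$.

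**Assumption 2 (Subexponential LWE).** There is $\kappa\in(0,1/2)$ such that, for $\alpha=e^{-\ell^\kappa}$ and all large $\ell$, circuits of size $e^{\ell^\kappa}$ have advantage at most $e^{-\ell^\kappa}$.

Each assumption follows from the corresponding worst-case quantum hardness of approximating the shortest independent vectors problem within a factor $\tilde O(\ell/\alpha)$ [10], [11]. Our proofs use only the assumptions as stated.

**Definition 1 (Admissible sequence).** A sequence of problems $(k,m,w,\sigma)$ indexed by $n$ is *admissible* if, for some constant $c\ge1$ and all large $n$:

1. $k\le m\le n$ and $k\le\sqrt n$;
2. $\sigma$ and all $|w_i|$ lie in $[n^{-c},n^c]$;
3. either Assumption 1 holds and $k\ge n^{1/c}$, or Assumption 2 holds and $k\ge(\log n)^{3/\kappa}$. ♦

Some lower bound on $\sigma$ is necessary, since lattice reduction recovers discrete signals when the noise is extremely small [21].

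## III. MAIN RESULTS

### A. A Converse for Efficient Estimators

Choose a cutoff $J\in[k]$ and define
$$P_i=\sum_{i<l\le J}w_l^2\quad(0\le i<J),\qquad P_J=\frac{w_J^2}{18\log n}.$$
Let
$$t_c=\frac{2\log\lfloor n/k\rfloor}{m},\qquad F(i)=i\,t_c+\log P_i,\qquad \eta=14\sqrt{\frac km}+\frac{8}{\sqrt{\log n}}.\tag{3}$$
Let $\lambda_c$ be the largest $i\in\{0,\dots,J\}$ with $F(i)\le\min F+\eta$.

**Proposition 1.** *Consider an admissible sequence, any sequence of cutoffs $J$, and any efficient estimator. For every fixed $\varepsilon>0$,*
$$\Pr\Big(\|x-\hat X\|^2<(1-\varepsilon)\sum_{\lambda_c<l\le J}w_l^2\Big)\to0 .$$
*In particular, $\mathrm{mse}(\hat X)\ge(1-o(1))\sum_{\lambda_c<l\le J}w_l^2$.*

*Proof:* See Appendix A.

**Remark 1.** The function $F$ is essentially (2) for the first $J$ entries, with the true noise replaced by a floor slightly below $w_J^2$. Any entry can serve as this floor, however small $\sigma$ is within the admissible range. ♦

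### B. Partial Support Recovery by Matching Pursuit

We use OMP with a parameter $p\in(0,1)$ and the threshold $\tau=\sqrt{2\log(n/p)}$. Start with no selected columns and the residual $r=Y$.

1. While $\max_j|\langle\Phi_j,r\rangle|>\tau\|r\|$, select a maximizing column. Replace $r$ by the least-squares residual of $Y$ on all selected columns.
2. Output the least-squares coefficients. If their norm exceeds $2\|Y\|/\sqrt m$, output zero instead.

This procedure uses neither $w$ nor $\sigma$. Define
$$\nu=4(k/m)^{1/3},\qquad t_g=(1+10\nu)\frac{\tau^2}{m},\qquad \lambda_g=\min\{i\ge0:\ w_{i+1}^2\le t_g\,\xi_i\},$$
and let $p_f=(k+1)p+2e^{-k/2}$.

**Proposition 2.** *If $\nu\le1/20$, then for every $w$ and $\sigma>0$,*
$$\mathrm{mse}(\mathrm{OMP})\le(1+10\nu)\,\xi_{\lambda_g}+16\,\xi_0\sqrt{p_f}.\tag{4}$$
*If also $\lambda_g=k$ and $w_k^2\ge\sigma^2$, then with probability at least $1-p_f$, OMP selects exactly the support and outputs the least-squares estimate on it.*

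*Proof:* See Appendix B.

For comparison, *exhaustive search* returns the set of $k$ columns with the smallest least-squares residual. The following bound is of a standard type (cf. [3]).

**Lemma 1.** *If $m\ge2k$, exhaustive search fails to return the support with probability at most*
$$e^{-m/8}+n^k\,(4e\sigma^2/w_k^2)^{(m-k)/2}.$$

*Proof:* See Appendix B.

### C. The Measurement Rate–MSE Tradeoff in Polynomial Time

Fix $a\in C^2[0,1]$ with $a(0)=0$ and $a'>0$ on $[0,1]$. Fix constants $s>a(1)$ and $\rho>0$. Consider entries with arbitrary signs and
$$w_i^2=e^{-\Lambda a(i/k)},\qquad\sigma^2=e^{-s\Lambda},\qquad m=\Big\lceil\frac{2k\log n}{\rho\Lambda}\Big\rceil.\tag{5}$$
Thus $\Lambda$ sets the dynamic range, $s$ sets the SNR, and $1/\rho$ is the normalized measurement rate.

**Proposition 3.** *Suppose that Assumption 2 holds, $k\ge(\log n)^{3/\kappa}$, $\log k=o(\Lambda)$, and $\Lambda=o(\log n)$. Run OMP with $p=n^{-\sqrt{k/m}}$.*

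1. *If $\rho<\min a'$, then OMP finds the support with probability tending to one, and $\mathrm{mse}(\mathrm{OMP})\le(1+o(1))k\sigma^2/m$.*

2. *If $\rho>a'(0)$, then every efficient estimator has $\mathrm{mse}(\hat X)\ge(1-o(1))\|w\|^2$, and $\mathrm{mse}(\mathrm{OMP})\le(1+o(1))\|w\|^2$.*

3. *Let $\min a'<\rho<a'(0)$. Let $u_*$ be the smallest solution of $a'(u)=\rho$, assume that $a''(u_*)<0$, and put*
$$D^\star=\frac{e\,k}{\rho\Lambda}\,e^{-\Lambda a(u_*)}.$$
*If $\Lambda^4=o(\log n)$, then every efficient estimator satisfies*
$$\mathrm{mse}(\hat X)\ge(1-o(1))D^\star,\qquad\text{while}\qquad\mathrm{mse}(\mathrm{OMP})\le(1+o(1))D^\star.\tag{6}$$
*Without the condition $\Lambda^4=o(\log n)$, both bounds hold up to factors $e^{o(\Lambda)}$.*

4. *If $s>a(1)+\rho$, then exhaustive search finds the support with probability tending to one.*

*Proof:* See Appendix C.

**Remark 2.** By Sard's theorem applied to $a'$, parts 1–3 cover almost every $\rho$. The errors in parts 2 and 3 do not depend on $s$, although part 4 applies at any $\rho$ once $s$ is large. For these signals, the SNR saturation noted in [1] is thus unavoidable in polynomial time. ♦

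**Example 1.** Let $a(u)=u-u^2/4$, $k=\lceil(\log n)^{3/\kappa}\rceil$, and $\Lambda=(\log n)^{1/5}$, under Assumption 2. For $\rho<1/2$, OMP finds the support. For $1/2<\rho<1$, the best efficient MSE is
$$(1+o(1))\,\frac e\rho\,e^{-(1-\rho^2)\Lambda}\,\|w\|^2 .$$
For $\rho>1$, no efficient estimator is asymptotically better than the estimate zero. With $s=101$, exhaustive search still finds the support at $\rho=100$. ♦

A threshold can also be obtained from the weaker assumption.

**Corollary 1.** *Suppose that Assumption 1 holds. Fix $\varepsilon\in(0,1/2)$ and $A\ge3/\varepsilon$. There is $\theta_0>0$ such that the following holds for all fixed $\theta\in(0,\theta_0)$ and $s\ge A$. Let*
$$k=\lfloor n^\theta\rfloor,\qquad w_i^2=k^{-Ai/k},\qquad\sigma^2=k^{-s},\qquad m^\star=\frac{2k\log n}{A\log k}.$$

1. *With $m=\lceil(1+\varepsilon)m^\star\rceil$, OMP with $p=k^{-2}$ finds the support with probability tending to one.*
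2. *With $m=\lfloor(1-\varepsilon)m^\star\rfloor$, every efficient estimator has $\mathrm{mse}(\hat X)\ge(1-\varepsilon)\|w\|^2$ for large $n$.*
3. *With $m=\lceil\varepsilon m^\star\rceil$ and $s\ge A(1+3/\varepsilon)$, exhaustive search finds the support with probability tending to one.*

*Proof:* See Appendix D-A.

### D. Arbitrary Amplitudes

Without any regularity of $w$, the two bounds still agree up to a logarithmic factor in the rate.

**Corollary 2.** *Consider an admissible sequence with constant $c$, and fix $\varepsilon>0$. There is $C=C(\varepsilon,c)$ such that OMP with $p=n^{-8c-4}$ and $\lceil Cm\log k\rceil$ measurements satisfies*
$$\mathrm{mse}(\mathrm{OMP})\le(1+\varepsilon)\,\mathrm{mse}(\hat X)+3\sigma^2$$
*for every efficient estimator $\hat X$ that uses $m$ measurements, once $n$ is large enough.*

*Proof:* See Appendix D-B.

## IV. SUMMARY AND CONCLUDING REMARKS

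Under LWE, we have determined the tradeoff between measurement rate and MSE that polynomial-time estimators achieve with Gaussian matrices, for smooth amplitude profiles in the ranges of Proposition 3. The optimal method is partial support recovery in its simplest form: detect one entry at a time, and stop when no column stands out.

The converse becomes effective when the barrier in (2) is higher than roughly $\log k$. This is why the exact results need a wide dynamic range. For equal magnitudes, a factor of order $\log k$ remains between our bounds. We make no claim for fixed $k$, where exhaustive search takes polynomial time, or for designed measurement matrices.

## APPENDIX A
## PROOF OF PROPOSITION 1

We build a matrix that is computationally indistinguishable from a Gaussian one, but for which many distant sparse vectors give almost the same measurements. An accurate estimator would tell the two kinds of matrix apart.

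Throughout, $n$ is large and $N=\lfloor n/k\rfloor$. We assume $\lambda_c<J$, since otherwise there is nothing to prove.

### A. Gaussian Lifts

For $y\in\mathbb T$, let $f_v(y)=\sum_{u\in y+\mathbb Z}g_v(u)$. The *$v$-lift* of $y$ is the random element of $y+\mathbb Z$ that equals $u$ with probability $g_v(u)/f_v(y)$. A vector is lifted independently in each coordinate.

**Lemma 2.** *Let $d,m\le n$ and $v_1,\dots,v_d\ge\log n$.*

1. *The $v_1$-lift of a uniform element of $\mathbb T$ is within total variation distance $4n^{-9}$ of $\mathcal N(0,v_1)$.*
2. *Let $U_i$ be independent $v_i$-lifts of fixed vectors in $\mathbb T^m$, and let $v=\sum_iv_i$. For every $u\in\mathbb R^m$,*
$$\Pr\Big(\sum_iU_i=u\Big)\le2\,(2\pi v)^{-m/2}e^{-\|u\|^2/(2v)}.$$

*Proof:* Poisson summation gives $f_v(y)=\sum_{j\in\mathbb Z}e^{-2\pi^2vj^2}\cos(2\pi jy)$. Hence $|f_v-1|\le\gamma_n:=3n^{-9}$ whenever $v\ge\frac12\log n$. The lift of a uniform element has density $g_{v_1}(u)/f_{v_1}(u\bmod1)$, which proves part 1.

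For part 2, we use the identity
$$g_v(z)\,g_{v'}(u-z)=g_{v+v'}(u)\;g_{v''}\Big(z-\frac{vu}{v+v'}\Big),\qquad v''=\frac{vv'}{v+v'}.$$
If $v,v'\ge\log n$, then $v''\ge\frac12\log n$. Summing over $z$ in a coset of $\mathbb Z$ therefore gives at most $(1+\gamma_n)g_{v+v'}(u)$. By induction on $d$, the point probabilities of one coordinate of $\sum_iU_i$ are at most $\big(\frac{1+\gamma_n}{1-\gamma_n}\big)^d$ times the Gaussian density. The product of these factors over $m$ coordinates is at most 2. ∎

### B. The Test

Take $\ell=\lceil\sqrt k\rceil$. In both cases of Definition 1, the assumption provides LWE parameters with
$$\alpha\le n^{-2c-3},\qquad\ell\log q=o(k),\tag{7}$$
for which circuits of size $n^{O(1)}$ have advantage $n^{-\omega(1)}$.

The input to our test is a family of vectors $A_{i,j}\in\mathbb T^m$, for $i\in[J]$ and $j\in[N]$. It follows one of two laws.

- $H_0$: the vectors are independent and uniform.
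- $H_1$: $A_{i,j}=Cb_{i,j}/q+e_{i,j}\bmod1$. Here $C\in\mathbb Z_q^{m\times\ell}$ and $b_{i,j}\in\mathbb Z_q^\ell$ are uniform, $e_{i,j}\sim\mathcal N(0,\alpha^2I_m)$, and all are independent.

These laws are computationally indistinguishable. To see this, change the vectors from one law to the other one at a time. Each step is an LWE challenge with $m$ samples, since the other vectors can be generated from $C$. There are at most $n$ steps, so polynomial-size circuits have advantage $o(1)$.

Put $\Delta=|w_J|/\sqrt{\log n}$ and $v_i=w_i^2/\Delta^2$. Then $v_i\ge\log n$ for $i\le J$. Fix an integer $R\ge2$ with $1/R<\varepsilon$. The test proceeds as follows.

1. Draw a uniformly random injection $\pi:[k]\times[N]\to[n]$.
2. For $i\le J$, let $U_{i,j}$ be a $v_i$-lift of $A_{i,j}$, and set column $\pi(i,j)$ of $\Phi$ equal to $\Delta U_{i,j}/w_i$. Draw all other columns as standard Gaussians.
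3. Draw $M_1,\dots,M_k$ independently and uniformly from $[N]$, and set $S_i=\pi(i,M_i)$. Draw $Z$ and form
$$Y=\Phi x+Z=\Delta\sum_{i\le J}U_{i,M_i}+\sum_{i>J}w_i\Phi_{S_i}+Z.$$
4. Compute $\hat X$ from $(\Phi,Y)$. Accept if $M=(M_1,\dots,M_J)$ is good, as defined next.

For $\mu\in[N]^J$, let $x(\mu)$ be the signal obtained by using $\mu$ in place of $M$. Let $\delta=2\sqrt{k/m}$. Let $\mathcal G(\mu)$ be the event that all singular values of the matrix with columns $U_{i,\mu_i}/\sqrt{v_i}$, $i\le J$, lie within $\delta\sqrt m$ of $\sqrt m$. We call $\mu$ *good* if $\mathcal G(\mu)$ holds and
$$\|x(\mu)-\hat X\|^2<(1-1/R)\,P_{\lambda_c}.\tag{8}$$
Write $v_D=\sum_{i\in D}v_i$. On $\mathcal G(M)$, every $D\subseteq[J]$ satisfies
$$(1-\delta)\sqrt{mv_D}\le\Big\|\sum_{i\in D}U_{i,M_i}\Big\|\le(1+\delta)\sqrt{mv_D}.\tag{9}$$

The test has polynomial size. We describe it in real arithmetic, but polynomially many bits suffice. Under both laws, the entries of $(\Phi,Y)$ have densities bounded by $\exp(n^{O(1)})$. Extra working precision therefore leaves the bits read by the estimator unchanged, except with negligible probability. The two acceptance conditions can be checked with slightly stricter thresholds.

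Under $H_0$, part 1 of Lemma 2 shows that $(\Phi,S,Y)$ is within total variation distance $o(1)$ of the model of Section II-A. In that model, $\mathcal G(M)$ fails with probability at most $2e^{-k/2}$. It therefore suffices to prove that the test accepts with probability $o(1)$ under $H_1$. Indistinguishability then gives the same under $H_0$, and the proposition follows.

### C. Reduction to a Lattice Sum

We work under $H_1$ from now on. The vectors $L_{i,j}=U_{i,j}-e_{i,j}$ belong to the lattice
$$\mathcal L=\{Cb/q+z:\ b\in\mathbb Z^\ell,\ z\in\mathbb Z^m\},$$
which is a union of at most $q^\ell$ cosets of $\mathbb Z^m$. Define $V(\mu)=\sum_{i\le J}L_{i,\mu_i}$.

Let $\Omega$ collect all random variables other than $M$, $Z$, and the coins of the estimator. Let $\mathcal E$ be the event that $\|e_{i,j}\|\le1/k$ for all $i,j$. By (7) and Markov's inequality, $\Pr(\mathcal E)\to1$.

Replace $Y$ by
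$$Y^\circ=\Delta V(M)+\sum_{i>J}w_i\Phi_{S_i}+Z .$$
Given $(\Omega,M)$, both vectors are Gaussian with covariance $\sigma^2I_m$, and their means differ by $\Delta\sum_{i\le J}e_{i,M_i}$. The acceptance probability thus changes by at most $\Delta\alpha\sqrt{km}/\sigma=o(1)$.

After this replacement, the input of the estimator depends on $M$ only through $V(M)$. Conditionally on $(\Omega,V(M),\hat X)$, the tuple $M$ is therefore uniform on
$$\mathcal F=\{\mu\in[N]^J:\ V(\mu)=V(M)\}.$$

### D. Counting the Competing Supports

**Lemma 3.** *Let $M'$ be a conditionally independent uniform element of $\mathcal F$. Then*
$$\Pr\big(\mathcal E,\ \mathcal G(M),\ M\text{ and }M'\text{ agree in more than }\lambda_c\text{ positions}\big)\le3e^{-k}.$$

*Proof:* Put $\zeta=\delta+2/\sqrt{\log n}$. Let $i_0$ minimize $F$, so that $i_0\le\lambda_c<J$.

*Step 1: $\mathcal F$ is large.* On $\mathcal E\cap\mathcal G(M)$, (9) places the partial sum $\sum_{i_0<i\le J}L_{i,M_i}$ in the centered ball of radius $(1+\delta)\sqrt{mP_{i_0}}/\Delta+1$.

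Count the points of each coset of $\mathbb Z^m$ in this ball by surrounding them with unit cubes. These cubes lie in a ball whose radius is larger by $\sqrt m/2$. A ball of radius $z$ has volume at most $(2\pi e/m)^{m/2}z^m$, and $P_{i_0}/\Delta^2\ge\log n$. The original ball therefore contains at most
$$K=q^\ell\,\big(2\pi eP_{i_0}/\Delta^2\big)^{m/2}e^{m\zeta}$$
points of $\mathcal L$.

Let $B=e^{-k}N^{J-i_0}/K$, and fix $\Omega$. Consider the tuples $(\mu_{i_0+1},\dots,\mu_J)$ whose partial sum lies in the ball and is shared by fewer than $B$ tuples. There are at most $KB$ of them, which is a fraction $e^{-k}$ of all tuples. Every tuple with the same partial sum as $M$ gives an element of $\mathcal F$ when preceded by $M_1,\dots,M_{i_0}$. Hence
$$\Pr\big(\mathcal E,\ \mathcal G(M),\ |\mathcal F|<B\big)\le e^{-k}.\tag{10}$$

*Step 2: few elements of $\mathcal F$ are close to $M$.* Condition on $C$, all $b_{i,j}$ and $e_{i,j}$, the tuple $M$, and the lifts $U_{i,M_i}$. Suppose that $\mathcal E\cap\mathcal G(M)$ holds. The other lifts remain independent.

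Let $\mu$ differ from $M$ exactly on a non-empty set $D$, and let $h=J-|D|$ be the number of agreements. Then $\mu\in\mathcal F$ if and only if
$$\sum_{i\in D}U_{i,\mu_i}=\sum_{i\in D}U_{i,M_i}+\sum_{i\in D}(e_{i,\mu_i}-e_{i,M_i}).$$
The right side is a fixed vector. By (9), its norm is at least $(1-\delta)\sqrt{mv_D}-2\ge(1-\zeta)\sqrt{mv_D}$. Its squared norm is thus at least $(1-2\zeta)mv_D$, which is also true when $\zeta>1$.

Since the amplitudes are sorted, $v_D\ge P_h/\Delta^2$. Part 2 of Lemma 2 now bounds the conditional probability that $\mu\in\mathcal F$ by
$$2\,\big(2\pi eP_h/\Delta^2\big)^{-m/2}e^{m\zeta}.\tag{11}$$
For $D=\emptyset$ we have $h=J$ and $P_J/\Delta^2=1/18<1/(2\pi e)$. Then (11) exceeds one, so the bound holds in this case too.

*Step 3: comparison.* There are at most $2^k$ sets $D$, and at most $N^{J-h}$ tuples for each. By (10) and (11), the probability in the lemma is at most
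$$e^{-k}+2^{k+1}e^kq^\ell e^{2m\zeta}\max_{h>\lambda_c}N^{i_0-h}\Big(\frac{P_{i_0}}{P_h}\Big)^{m/2}.$$
The term being maximized equals $\exp\big(-\frac m2(F(h)-F(i_0))\big)$. By the definition of $\lambda_c$, this is at most $e^{-m\eta/2}$. Since $m\ge k$, (3) gives $m\eta/2\ge2m\zeta+3k$. By (7), $2^ke^kq^\ell\le e^{2k}$. The total is at most $3e^{-k}$. ∎

### E. Completion of the Proof

Let $\varpi=\Pr(\mathcal E,\ M\text{ is good})$. Given $(\Omega,V(M),\hat X)$, draw $M^1,\dots,M^R$ independently and uniformly from $\mathcal F$. By Jensen's inequality, the probability that $\mathcal E$ holds and all $R$ tuples are good is at least $\varpi^R$.

Suppose that all are good and that every pair agrees in at most $\lambda_c$ positions. Then $\|x(M^i)-x(M^j)\|^2\ge2P_{\lambda_c}$ for $i\ne j$. Together with (8), this gives
$$R(R-1)P_{\lambda_c}\le\sum_{i<j}\|x(M^i)-x(M^j)\|^2\le R\sum_i\|x(M^i)-\hat X\|^2<R(R-1)P_{\lambda_c},$$
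a contradiction.

So if all are good, some pair agrees in more than $\lambda_c$ positions. Jointly with $\Omega$, each pair has the law of $(M,M')$. Lemma 3 gives $\varpi^R\le3R^2e^{-k}$. Since $R$ is fixed and $k\to\infty$, we get $\varpi\to0$. The test thus accepts with probability $o(1)$ under $H_1$. ∎

## APPENDIX B
## PROOFS OF PROPOSITION 2 AND LEMMA 1

*Proof of Proposition 2:* First run OMP with only the $k$ true columns available. This run produces at most $k+1$ residuals, all independent of the other columns. For each such residual and each false column, $\langle\Phi_j,r\rangle/\|r\|$ is standard normal. It exceeds $\tau$ in magnitude with probability at most $e^{-\tau^2/2}=p/n$. Except with probability $(k+1)p$, the actual run therefore coincides with the restricted run.

Write $Y=Gv$, where $G=[\Phi_{S_1},\dots,\Phi_{S_k},Z/\sigma]$ and $v=(w,\sigma)$. Except with probability $2e^{-k/2}$, the eigenvalues of $G^TG/m$ lie within $\delta:=8\sqrt{k/m}=\nu^{3/2}$ of one. Assume that both events hold.

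Let $D$ index the columns of $G$ selected when the algorithm stops. Let $T$ index the rest, including the noise column, and put $\xi=\|v_T\|^2$. Let $\Pi$ be the projection orthogonal to the selected columns, and let $H=G_T^T\Pi G_T/m$. The matrix $H^{-1}$ is a principal submatrix of $(G^TG/m)^{-1}$, so the eigenvalues of $H$ also lie within $\delta$ of one. Thus
$$G_T^Tr=mHv_T,\qquad\|r\|^2\le m(1+\delta)\xi,\qquad\|Hv_T-v_T\|^2\le\delta^2\xi .$$

Put $b^2=(1+\delta)\tau^2\xi/m$. The stopping rule gives $|(Hv_T)_j|\le b$ for every unselected signal entry $j$. If such an entry has $|w_j|>(1+\nu)b$, then $|(Hv_T)_j-w_j|\ge\nu|w_j|/2$. The total power of these entries is therefore at most $4\delta^2\xi/\nu^2=4\nu\xi$.

Let $i$ be the number of entries of $w$ with magnitude above $(1+\nu)b$. We have shown that $\xi\le4\nu\xi+\xi_i$. Moreover,
$$w_{i+1}^2\le(1+\nu)^2b^2\le\frac{(1+\nu)^3}{1-4\nu}\,\frac{\tau^2}m\,\xi_i\le t_g\xi_i .$$
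Hence $i\ge\lambda_g$, and
$$\xi\le\xi_{\lambda_g}/(1-4\nu).\tag{12}$$

The least-squares estimate has norm at most $\|Y\|/\sqrt{m(1-\delta)}$, so it is not replaced by zero. Its error on $D$ is $(G_D^TG_D)^{-1}G_D^TG_Tv_T$, whose squared norm is at most $\delta^2\xi/(1-\delta)^2\le\nu\xi$. The total squared error is thus at most $(1+\nu)\xi\le(1+10\nu)\xi_{\lambda_g}$.

If $\lambda_g=k$, then (12) bounds the missed power by $\sigma^2/4$. No entry is then missed when $w_k^2\ge\sigma^2$.

On the exceptional event, of probability at most $p_f$, the squared error is at most $2\|w\|^2+8\|Y\|^2/m$. Since $\|Y\|^2/\xi_0$ is $\chi^2_m$, the Cauchy–Schwarz inequality bounds its contribution to the MSE by $(2+8\sqrt3)\xi_0\sqrt{p_f}$. This proves (4). ∎

*Proof of Lemma 1:* The squared residual of the true support is at most $\|Z\|^2$. This is at most $2m\sigma^2$, except with probability $e^{-m/8}$. Any other set of $k$ columns misses an entry. Its squared residual is therefore a $\chi^2_{m-k}$ variable multiplied by at least $w_k^2$. Apply $\Pr(\chi_d^2\le zd)\le(ez)^{d/2}$ with $d=m-k$ and $z=4\sigma^2/w_k^2$, and sum over at most $n^k$ sets. ∎

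## APPENDIX C
## PROOF OF PROPOSITION 3

### A. Common Estimates

The sequence (5) is admissible. Put $\beta=\Lambda/k$. Since $k\ge(\log n)^6$, we have $\beta=o(1/\Lambda)$. Also $k/m=\Theta(\Lambda/\log n)\to0$, so
$$t_c,\ t_g=\beta\Big(\rho+O\big((\Lambda/\log n)^{1/3}\big)\Big),\qquad\eta=O\big((\Lambda/\log n)^{1/2}\big).\tag{13}$$
Moreover, $p_f=e^{-\omega(\Lambda)}$ and $\xi_0=e^{o(\Lambda)}$. The last term of (4) is thus negligible in every case below.

We need a coarse estimate and a fine one. For $i<J$ we have $w_{i+1}^2\le P_i\le kw_{i+1}^2$, and $\log(k\log n)=o(\Lambda)$. Hence, uniformly in $0\le i\le J$,
$$F(i)=\Lambda\big(\rho u-a(u)+o(1)\big),\qquad u=i/k.\tag{14}$$

For the fine estimate, fix $0<u_1<u_0\le1$ and take $J=\lfloor u_0k\rfloor$. Let $T_i$ denote either $P_i$ or $\xi_i$. Uniformly in $u=i/k\le u_1$,
$$T_i=\frac{e^{-\Lambda a(u)}}\beta\Big(\frac1{a'(u)}-\frac{a''(u)}{\Lambda a'(u)^3}+o(1/\Lambda)\Big).\tag{15}$$
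To prove (15), replace the sum by $k$ times an integral, at a relative cost $O(\beta)$. Integration by parts gives
$$\int_u^{u_0}e^{-\Lambda a}=\Big[-\frac{e^{-\Lambda a}}{\Lambda a'}\Big]_u^{u_0}-\frac1\Lambda\int_u^{u_0}\frac{a''}{a'^2}\,e^{-\Lambda a}.$$
By uniform continuity, the last integral is $\big(a''(u)/a'(u)^3+o(1)\big)e^{-\Lambda a(u)}/\Lambda$. The upper endpoint, the entries beyond $J$, and $\sigma^2$ contribute relative errors $e^{-\Omega(\Lambda)}$.

It follows from (15) that
$$h_i:=\frac{w_{i+1}^2}{T_i}=\beta\Big(a'(u)+\frac{a''(u)}{\Lambda a'(u)}+o(1/\Lambda)\Big).\tag{16}$$
With $T_i=\xi_i$, the index $\lambda_g$ is the first one at which $h_i\le t_g$. With $T_i=P_i$,
$$F(i+1)-F(i)=t_c+\log(1-h_i)=t_c-h_i+o(\beta/\Lambda).\tag{17}$$

### B. Parts 1, 2, and 4

For part 1, comparison with a geometric series gives, for all $i<k$,
$$\frac{\xi_i}{w_{i+1}^2}\le\frac1{1-e^{-\beta\min a'}}+1=\frac{1+o(1)}{\beta\min a'}.$$
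By (13), $\lambda_g=k$. Proposition 2 shows that OMP returns the least-squares estimate on the true support, outside an event that contributes negligibly to the MSE. That estimate has MSE $k\sigma^2/(m-k-1)$, by the mean of the inverse Wishart distribution (see [1, Proposition 2]).

For part 2, choose $d\in(0,1/2)$ and $c_0>0$ such that $a'\le\rho-c_0$ on $[0,2d]$. Take $u_1=d$ and $u_0=2d$. By (14), $F(i)-F(0)\to\infty$ uniformly for $i\ge dk$. By (16) and (17), $F(i)-F(0)\ge c_0\beta i/2$ for $i\le dk$. Thus $\beta\lambda_c\le2\eta/c_0\to0$, and (15) gives $P_{\lambda_c}=(1-o(1))\|w\|^2$. Proposition 1 gives the lower bound. The upper bound follows from (4) and $\xi_{\lambda_g}\le\xi_0=(1+o(1))\|w\|^2$.

For part 4, the logarithm of the second term in Lemma 1 is $\frac{m\Lambda}2\big(\rho+a(1)-s+o(1)\big)$, which tends to $-\infty$.

### C. Part 3

Choose $d>0$ such that $[u_*-2d,u_*+2d]\subset(0,1)$ and $a''<0$ on this interval. Take $u_1=u_*+d$ and $u_0=u_*+2d$.

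Since $a'>\rho$ on $[0,u_*)$, (13) and (16) give $\lambda_g\ge(u_*-o(1))k$. Since $\rho u-a(u)$ is strictly increasing on $[u_*,u_0]$, (14) gives
$$\lambda_c\le(u_*+o(1))k.\tag{18}$$
Propositions 1 and 2, together with (15), now give (6) up to factors $e^{o(\Lambda)}$.

Assume next that $\Lambda^4=o(\log n)$. Then (13) becomes
$$t_c,\ t_g=\beta\big(\rho+o(1/\Lambda)\big),\qquad\eta=o(1/\Lambda).$$
Write $u=u_*+z/\Lambda$. For bounded $z$, (15) and (16) give
$$T_i=(1+o(1))\,D^\star e^{-\rho(z+1/\rho)},\qquad\frac{h_i}\beta-\rho=\frac{a''(u_*)}\Lambda\Big(z+\frac1\rho+o(1)\Big).\tag{19}$$

Fix $\gamma>0$. There is $c_1>0$ such that, for large $n$ and all $u\in[0,u_1]$,
$$\frac{h_i}\beta-\rho\ \ge\ \frac{c_1}\Lambda\quad\text{if }z\le-\frac1\rho-\gamma,\qquad\quad\frac{h_i}\beta-\rho\ \le\ -\frac{c_1}\Lambda\quad\text{if }z\ge-\frac1\rho+\gamma.\tag{20}$$
For bounded $z$, this follows from (19). When $|z|$ exceeds a large constant, the term $a'(u)-\rho$ in (16) has the required sign and dominates the remaining $O(1/\Lambda)$ terms.

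By the first inequality in (20), $\lambda_g$ lies beyond the point $z=-1/\rho-\gamma$. Proposition 2 and (19) give
$$\mathrm{mse}(\mathrm{OMP})\le(1+o(1))\,e^{\rho\gamma}D^\star .$$

By the second inequality and (17), $F$ increases by at least $c_1/(2k)$ per step from the point $z=-1/\rho+\gamma$ up to $u_1$. At every index with $z\ge-1/\rho+2\gamma$ and $u\le u_1$, it therefore exceeds its minimum by at least $c_1\gamma/(3\Lambda)>\eta$. Together with (18), this places $\lambda_c$ before the point $z=-1/\rho+2\gamma$. Proposition 1 and (19) give
$$\mathrm{mse}(\hat X)\ge(1-o(1))\,e^{-2\rho\gamma}D^\star .$$
Since $\gamma$ is arbitrary, (6) follows. ∎

## APPENDIX D
## PROOFS OF THE COROLLARIES

### A. Proof of Corollary 1

Put $\beta=(A\log k)/k=(2\log n)/m^\star$. Note that $k/m^\star\to A\theta/2$, which is as small as we wish once $\theta_0$ is small.

For part 1, a geometric series gives $w_{i+1}^2/\xi_i\ge(1-o(1))\beta$ for all $i<k$. Also,
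$$t_g\le\big(1+O((A\theta)^{1/3})\big)\frac{(1+2\theta)\beta}{1+\varepsilon}.$$
Hence $\lambda_g=k$ for small $\theta$, and Proposition 2 applies with $p_f\to0$.

For part 2, the sequence is admissible for small $\theta$. Take $J=k$. If $\theta<\varepsilon^2$, then $t_c\ge(1+\varepsilon)\beta$ for large $n$. For every $i$ we have $P_i\ge e^{-\beta i}P_0/(18k\log n)$. Thus, for $i>k/2$,
$$F(i)-F(0)\ge\big(\varepsilon A/2-1-o(1)\big)\log k\to\infty .$$
For $i\le k/2$, we have $P_i=(1-o(1))e^{-\beta i}P_0$, so $F(i)-F(0)\ge\varepsilon\beta i-o(1)$.

It follows that $\beta\lambda_c\le\eta/\varepsilon+o(1)$, where $\eta=O(\sqrt{A\theta})$. For small $\theta$, this gives $P_{\lambda_c}\ge(1-\varepsilon/2)\|w\|^2$. Now apply Proposition 1.

For part 3, we have $m\ge2k$ for small $\theta$. The logarithm of the second term in Lemma 1 is at most
$$k\log n-(1-o(1))\,\frac m4\,(s-A)\log k\le-\big(\tfrac12-o(1)\big)k\log n.\qquad∎$$

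### B. Proof of Corollary 2

Fix $\gamma\in(0,1/2)$ with $(1+\varepsilon)(1-2\gamma)>1$, and put
$$\Gamma=\frac2\gamma\Big(\log\frac{18k\log n}\gamma+23\Big)=O(\log k).$$
Compute $t_c$ and $\eta\le22$ with $m$ measurements. Compute $\nu$, $t_g$, and $\lambda=\lambda_g$ with $\lceil Cm\log k\rceil$ measurements. Then $\nu\to0$, and $t_g\le t_c/\Gamma$ if $C$ is large enough.

Let $Q=\sum_{l>\lambda}w_l^2$. The choice of $p$ makes the last term of (4) equal to $o(\sigma^2)$, so
$$\mathrm{mse}(\mathrm{OMP})\le(1+o(1))(Q+\sigma^2).\tag{21}$$
If $Q\le\sigma^2$, the claim follows. Otherwise, $w_{\lambda+1}^2\le t_g\xi_\lambda\le2t_cQ/\Gamma$.

Let $J$ be the first index with $\sum_{l>J}w_l^2\le\gamma Q$. Then $J>\lambda$ and $w_J^2\ge\gamma Q/k$. Hence $P_i\ge\gamma Q/(18k\log n)$ for all $i\le J$, while $P_\lambda\le Q$.

Suppose that $\lambda<i\le J$ and $\sum_{\lambda<l\le i}w_l^2\ge\gamma Q$. Then $(i-\lambda)t_c\ge\gamma\Gamma/2$, and so $F(i)-F(\lambda)\ge23>\eta$. No such $i$ can equal $\lambda_c$. Consequently,
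$$\sum_{\lambda_c<l\le J}w_l^2\ge(1-2\gamma)Q .$$
Proposition 1 and (21) complete the proof. ∎

## REFERENCES

[1] R. Blasco-Serrano, D. Zachariah, D. Sundman, R. Thobaben, and M. Skoglund, "A measurement rate-MSE tradeoff for compressive sensing through partial support recovery," *IEEE Trans. Signal Process.*, 2014.

[2] Y. Jin, Y.-H. Kim, and B. D. Rao, "Limits on support recovery of sparse signals via multiple-access communication techniques," *IEEE Trans. Inf. Theory*, 2011.

[3] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, 2009.

[4] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2007.

[5] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Trans. Signal Process.*, 2012.

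[6] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," arXiv:1110.6188.

[7] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for R < C," *IEEE Trans. Inf. Theory*, 2014.

[8] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, 2022.

[9] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," arXiv:2205.09727.

[10] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[11] C. Peikert, O. Regev, and N. Stephens-Davidowitz, "Pseudorandomness of Ring-LWE for any ring and modulus," in *Proc. STOC*, 2017.

[12] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," arXiv:1402.1918.

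[13] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588.

[14] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," arXiv:2402.14645.

[15] N. Vafa and V. Vaikuntanathan, "Symmetric perceptrons, number partitioning and lattices," arXiv:2501.16517.

[16] S. Goldwasser, Y. T. Kalai, C. Peikert, and V. Vaikuntanathan, "Robustness of the learning with errors assumption," in *Proc. ICS*, 2010.

[17] D. Micciancio and C. Peikert, "Hardness of SIS and LWE with small parameters," in *Proc. CRYPTO*, 2013.

[18] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," in *Proc. FOCS*, 2022.

[19] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[20] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *Proc. FOCS*, 2008.

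[21] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," in *Proc. NeurIPS*, 2018.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
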